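# Pseudo-Regret Controls Expected Regret on Every Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the two standard measures of performance against i.i.d. opponents. Anderson and Leith showed they differ by a constant when the costs are linear and the domain is strongly convex. Here we show that for every domain, every class of costs and every algorithm, the worst-case expected regret is at most nine times the worst-case pseudo-regret. It follows that the minimax regret against randomly ordered costs is always within a factor of twenty of the minimax pseudo-regret. We also consider a single opponent with convex costs whose mean grows quadratically. In that case the two measures differ by a constant, in any dimension and without smoothness. Our constant is optimal, and is exactly four times the constant for linear noise.

## 1 Introduction

In online optimisation a learner faces a sequence of *costs* $f_1,f_2,\ldots$, which are real functions on a *domain* $X$. Having seen the first $n-1$ costs it chooses an *action* $x_n\in X$ and is charged $f_n(x_n)$. Its *regret* after $N$ turns is $R_N=\sum_{n=1}^N f_n(x_n)-\inf_{x\in X}\sum_{n=1}^N f_n(x)$.

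When the costs are i.i.d. there are two ways to score the learner. *Expected regret* compares it to the action that turned out best. *Pseudo-regret* compares it to the action with the best mean. Pseudo-regret is smaller and much easier to analyse, since its comparator does not depend on the data, and fast rates are usually proved for it alone [11, 14, 21]. The difference can be large. If two actions have equal means and independent noise, then every learner has zero pseudo-regret and expected regret of order $\sqrt N$.

Anderson and Leith [2] found a setting where this cannot happen. For linear costs with nonzero mean on a strongly convex domain, they proved the difference stays bounded. This let them convert their $O(\log N)$ pseudo-regret bound for Online Lazy Gradient Descent into a bound for expected regret. Their proof shows that the best action in hindsight is close to the best action in expectation. No such statement holds in general. Even for convex costs with a strongly convex mean, the two actions can be far apart in high dimension [7, 18].

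We show that the conversion does not need the two actions to be close. For bounds that hold against all i.i.d. opponents it needs no geometry at all. For bounds against a single opponent, it is enough that the costs are convex and their mean is curved at its minimiser.

## Terminology and Notation

The costs belong to a class $\mathcal F$. An *i.i.d. opponent* is a distribution $p$ on $\mathcal F$, and its *value* is $v(p)=\inf_{x\in X}\int f(x)\,dp(f)$. The function $v$ is concave. An *algorithm* chooses $x_n\in X$ as a measurable function of $f_1,\ldots,f_{n-1}$ and an independent random seed. This includes algorithms that use only gradient or bandit feedback. We write the pseudo-regret and expected regret against $p$ as

$$\mathbb P_p[R_N]=\mathbb E\sum_{n=1}^N f_n(x_n)-Nv(p),\qquad \mathbb E_p[R_N]=\mathbb E\sum_{n=1}^N f_n(x_n)-\mathbb E\inf_{x\in X}\sum_{n=1}^N f_n(x).$$

Each turn contributes a nonnegative amount to the pseudo-regret. The difference of the two quantities is the *gap*

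$$G_N(p)=\mathbb E_p[R_N]-\mathbb P_p[R_N]=Nv(p)-\mathbb E\inf_{x\in X}\sum_{n=1}^N f_n(x)\ \ge 0 .$$

The gap does not depend on the algorithm. In the language of stochastic programming, $G_N(p)/N$ is the downward bias of the sample optimal value. We write $\Pr$ for probability and $\delta_f$ for the point mass at $f$. Inequalities between vectors are coordinatewise.

## Summary of Contributions

Our first assumption holds throughout. Its only purpose is to make the infima above measurable and integrable.

**Assumption 1.** The domain is a separable metric space and each $f\in\mathcal F$ is bounded and continuous. Each opponent has $\int\sup_x|f(x)|\,dp(f)<\infty$.

Our main result is Theorem 1. It says every algorithm satisfies

$$\sup_p\mathbb P_p[R_N]\ \le\ \sup_p\mathbb E_p[R_N]\ \le\ 9\sup_p\mathbb P_p[R_N].$$

There is no additive term and no logarithm, so the result applies equally to constant, logarithmic and polynomial rates. More precisely, a large gap at $p$ forces every algorithm to have large pseudo-regret against an explicit random perturbation of $p$. In the example with two tied actions, the perturbation breaks the tie by about $1/\sqrt N$.

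Theorem 2 extends the equivalence to an opponent who picks any $N$ costs and reveals them in random order. Any algorithm for i.i.d. costs can be converted into one for this opponent, at the price of a factor of twenty.

Our remaining results concern a single opponent.

**Assumption 2.** The domain is a closed bounded convex subset of a separable Hilbert space. The costs are convex and i.i.d. with mean $F$. The noise $f_n-F$ is $R$-Lipschitz. For some $x^*\in X$, $\mu>0$ and $\kappa\ge2$ we have $F(x)-F(x^*)\ge\mu\|x-x^*\|^\kappa$ for all $x\in X$.

The growth of $F$ may come from the costs or from the curvature of the domain. Individual costs need not be smooth or strongly convex. For $\kappa=2$, Theorem 3 gives $G_N\le R^2/\mu$ together with an exponential tail bound. Theorem 4 shows the constant cannot be reduced.

Neither upper bound uses uniform convergence, which can fail in both settings. Theorem 1 rests on a fact about elections. When vote shares are uniformly random, allocating seats by lottery and by the D'Hondt rule give the same distribution of seats, but the second allocation says more about the votes. Theorem 3 follows the conditional mean of the best action in hindsight as the costs are revealed. A large gap would force this martingale to blow up before turn $N$.

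## 2 Related Work

One line of related work bounds the gap directly. For $K$ actions with bounded costs it is $O(\sqrt{N\log K})$; see [3]. Abernethy et al. [1] view it as the slack in Jensen's inequality for $v$, and use it to bound adversarial regret from below. Theorem 1 shows it also bounds i.i.d. pseudo-regret from below. The closest predecessor is the converse lemma of Shalev-Shwartz, Shamir, Srebro and Sridharan [18], from which we take the idea of running a learner on a resampled data set. For bounded costs and a learning rule with excess risk $\varepsilon_n$, their lemma gives $G_N/N\le2\varepsilon_n+O(1/\sqrt N+n^2/N)$. This is useful only when $n\ll\sqrt N$. Corollary 1 below gives $G_{2n}/2n\le11\varepsilon_n$.

A second line concerns the sample optimal value of a convex problem. Shapiro [19] found its limit law in fixed dimension. Guigues, Juditsky and Nemirovski [9] gave dimension-free bounds at the scale $G_N=O(\sqrt N)$. Stability arguments give faster dimension-free rates when the sampled objective is itself strongly convex [12, 18]. Boucheron and Massart [5] prove concentration of the excess empirical risk under margin and complexity conditions. For linear costs with mean $a\neq 0$ on an $m$-strongly convex domain, Anderson and Leith [2] prove $G_N\le31R^2/(m\|a\|)$. We know of no earlier dimension-free constant bound for general convex costs where only the mean is curved.

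A third line concerns random order. Garber, Korcia and Levy [8] and Sherman, Koren and Mansour [20] treat smooth costs with a strongly convex average. Our resampling step is the one used in [20]. Bernasconi et al. [4] give a template for adapting i.i.d. algorithms to random order and apply it to several problems. Sakaue and Yoshida [16] obtain bounds from the sensitivity of an offline algorithm. Theorem 2 requires full information but places no structural condition on the costs or the algorithm.

## 3 Equivalence on Arbitrary Domains

Here we show that no algorithm can have uniformly small pseudo-regret when the gap is large. The perturbation we use is Rubin's Bayesian bootstrap [15].

**Theorem 1.** Fix an opponent $p$ and a horizon $N$. Draw $h_1,\ldots,h_N$ independently from $p$. Independently draw $w$ uniformly from the probability simplex in $\mathbb R^N$, and put $q=\sum_{i=1}^Nw_i\delta_{h_i}$. Every algorithm satisfies

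$$G_N(p)\le8\,\mathbb E\big[\mathbb P_q[R_N]\big],$$

where the outer expectation is over $q$. In particular $\sup_p\mathbb E_p[R_N]\le9\sup_p\mathbb P_p[R_N]$.

We first describe the idea. The best action against $q$ is tuned to the atoms $h_i$, and on average it beats $v(p)$ by at least $G_N(p)/N$. The learner can only tune its action to the atoms it has seen. With equal weights this need not be a handicap, since the whole advantage might come from fitting any single atom. With unequal weights the learner must also work out which atoms are heavy.

Lemma 1 measures the advantage by a convex function of the weights. Lemma 2 shows the learner obtains at most the advantage of its estimated weights. Lemma 3 lets us compare the estimated weights to a contraction of the true weights. Hence the learner misses a fixed fraction of the advantage.

Let $Y=\{y\in\mathbb R^N:y\ge0,\ \sum_iy_i\le1\}$. For $y\in Y$ define

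$$q_y=\sum_{i=1}^Ny_i\delta_{h_i}+\Big(1-\sum_{i=1}^Ny_i\Big)p,\qquad \phi(y)=v(p)-\mathbb E\,v(q_y).$$

The expectation is over $h_1,\ldots,h_N$. Note that $q=q_w$ and $\phi(\frac1N,\ldots,\frac1N)=G_N(p)/N$.

**Lemma 1.** The function $\phi$ is convex and $\phi(0)=0$. If $y,y'\in Y$ and $y\le cy'$ for some $c\in[0,1]$, then $\phi(y)\le c\,\phi(y')$.

*Proof.* Convexity holds because $v$ is concave and $q_y$ is affine in $y$. We have $\phi(0)=0$ because $q_0=p$.

For $S\subset\{1,\ldots,N\}$ let $y^S$ be $y$ with the coordinates outside $S$ set to zero. The conditional mean of $q_y$ given $(h_i)_{i\in S}$ is $q_{y^S}$. Hence Jensen's inequality gives $\phi(y^S)\le\phi(y)$. The box with opposite corners $0$ and $y$ is the convex hull of the points $y^S$, so $\phi$ is nondecreasing in each coordinate. Therefore $\phi(y)\le\phi(cy')\le c\,\phi(y')$. $\square$

Write $\mathcal K_n$ for the set of nonnegative integer vectors $k=(k_1,\ldots,k_N)$ with sum $n$. For $k\in\mathcal K_n$ define

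$$\pi_i(k)=\frac{k_i+1}{n+N},\qquad s_i(k)=\begin{cases}\pi_i(k)&k_i\ge1\\0&k_i=0.\end{cases}$$

**Lemma 2.** Draw $q$ as in Theorem 1 and then draw the costs i.i.d. from $q$. For $k$ uniform on $\mathcal K_n$, every algorithm has

$$\mathbb E\big[f_{n+1}(x_{n+1})-v(q)\big]\ge\mathbb E\,\phi(w)-\mathbb E\,\phi(s(k)).$$

*Proof.* Generate the costs as $f_t=h_{I_t}$, where the indices $I_t$ are drawn independently from $w$. Let $k_i$ be the number of times $i$ occurs among $I_1,\ldots,I_n$. The Dirichlet integral shows that each value of $k$ has probability

$$\frac{n!}{\prod_ik_i!}\cdot\frac{(N-1)!\prod_ik_i!}{(n+N-1)!},$$

so $k$ is uniform on $\mathcal K_n$. It also gives Laplace's rule $\mathbb E[w_i\mid I_1,\ldots,I_n]=\pi_i(k)$.

Condition on the seed, the first $n$ indices and the first $n$ costs. These determine $x_{n+1}$. The atoms $h_i$ with $k_i=0$ still have law $p$ and are independent of $w$. Thus the conditional law of $f_{n+1}$ is $q_{s(k)}$, and the conditional mean of $f_{n+1}(x_{n+1})$ is at least $v(q_{s(k)})$.

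Finally $(w,k)$ is independent of $(h_1,\ldots,h_N)$. So $\mathbb E\,v(q_{s(k)})=v(p)-\mathbb E\,\phi(s(k))$ and $\mathbb E\,v(q)=v(p)-\mathbb E\,\phi(w)$. Subtracting proves the lemma. $\square$

The right side of Lemma 2 depends only on the separate laws of $w$ and $k$. We may therefore couple them however we like. We treat $w$ as the vote shares of $N$ parties and let $k$ be the D'Hondt allocation of $n$ seats. Allocation under uniformly random votes is a classical topic [6, 17]. We prove what we need directly.

**Lemma 3.** Let $N\ge2$. There is a coupling of $w$ uniform on the simplex and $k$ uniform on $\mathcal K_n$, and a number $\lambda\ge1/(2n+N+1)$, such that for all $i$

$$\mathbb E[w_i\mid k]=\pi_i(k)+\lambda\big(N\pi_i(k)-1\big).$$

*Proof.* Follow the ray $\{tw:t>0\}$. For almost every $w$ its coordinates cross the positive integers one at a time. So there is exactly one $k\in\mathcal K_n$ for which the ray passes through the cube $k+(0,1)^N$. This defines the coupling.

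The ray leaves the cube at a point $y$ on a face $\{y_j=k_j+1\}$. Write $y_i=k_i+1-u_i$, so that $u_j=0$ and $u_i\in(0,1)$ for $i\ne j$. Then

$$w=\frac{y}{|y|},\qquad|y|=\sum_iy_i=n+N-\sum_iu_i .$$

Conversely each triple $(k,j,u)$ of this form arises from $w=y/|y|$. Up to null sets we have a bijection between vectors $w$ and triples.

We now find the law of the triple. The probability that $w$ lies in a set $A$ is $N!$ times the volume of $\{tw:w\in A,\ 0\le t\le1\}$. For fixed $k$ and $j$, parametrise this cone by $ty$ with $0\le t\le1/|y|$. The map $(t,(u_i)_{i\ne j})\mapsto ty$ has absolute Jacobian $t^{N-1}(k_j+1)$. Integrating over $t$ shows that $(k,j,u)$ has density

$$(N-1)!\,(k_j+1)\Big(n+N-\sum_iu_i\Big)^{-N}.\tag{1}$$

Since $\sum_j(k_j+1)=n+N$ for every $k$, we see $k$ is uniform. Given $k$, the index $j$ has law $\pi(k)$. Given $(k,j)$, the numbers $(u_i)_{i\ne j}$ are exchangeable. Their average $\bar u$ is independent of $(k,j)$. By (1) its law is that of an average of uniform variables, reweighted by an increasing function. Hence $\mathbb E\bar u\ge1/2$.

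Abbreviate $\pi_i=\pi_i(k)$. The above gives $\mathbb E[u_i\mid k,\bar u]=(1-\pi_i)\bar u$, and so

$$\mathbb E[w_i\mid k,\bar u]=\frac{(n+N)\pi_i-(1-\pi_i)\bar u}{n+N-(N-1)\bar u}=\pi_i+(N\pi_i-1)\,\frac{\bar u}{n+N-(N-1)\bar u}.$$

Let $\lambda$ be the mean of the last fraction. That fraction is convex and increasing in $\bar u\in[0,1]$. So $\lambda$ is at least its value at $\bar u=1/2$, which is $1/(2n+N+1)$. $\square$

**Proposition 1.** In the setting of Lemma 2, for $0\le n<N$ we have

$$\mathbb E\big[f_{n+1}(x_{n+1})-v(q)\big]\ge c_n\frac{G_N(p)}N,$$

where $c_0=1$ and $c_n=\dfrac{N-n}{3N+3n+2}$ for $n\ge1$.

*Proof.* We claim that

$$\mathbb E\,\phi(s(k))\le(1-c_n)\,\mathbb E\,\phi(w).\tag{2}$$

For $n=0$ this holds because $s(k)=0$. For $n\ge1$ use the coupling of Lemma 3. If $k_i\ge1$ then $\pi_i\ge2/(n+N)$, and so $N\pi_i-1\ge\pi_i(N-n)/2\ge0$. For such $i$ the lemma gives

$$\mathbb E[w_i\mid k]\ge\pi_i\Big(1+\frac{N-n}{2(2n+N+1)}\Big)=\frac{\pi_i}{1-c_n}.$$

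Thus $s(k)\le(1-c_n)\mathbb E[w\mid k]$. Lemma 1 and Jensen's inequality give $\phi(s(k))\le(1-c_n)\mathbb E[\phi(w)\mid k]$, which proves (2).

By Lemma 2 and (2), the left side of the proposition is at least $c_n\mathbb E\,\phi(w)$. Finally $\mathbb E\,\phi(w)\ge\phi(\mathbb Ew)=G_N(p)/N$. $\square$

*Proof of Theorem 1.* Summing Proposition 1 gives $\mathbb E[\mathbb P_q[R_N]]\ge\frac{G_N(p)}N\sum_{n<N}c_n$. The function $\chi(t)=\frac{1-t}{1+t}$ decreases from $1$ to $0$ on $[0,1]$, and $c_n\ge\frac13\chi(\frac{n+1}N)$. Therefore

$$\sum_{n=0}^{N-1}c_n\ge1+\frac13\sum_{j=2}^N\chi\Big(\frac jN\Big)\ge1+\frac13\Big(N\int_0^1\chi(t)\,dt-2\Big)\ge\frac{2\log2-1}3N\ge\frac N8 .$$

This proves the first statement. The second follows from $\mathbb E_p[R_N]=\mathbb P_p[R_N]+G_N(p)$. $\square$

Taking $N=2n$ in Proposition 1 gives $c_n=n/(9n+2)\ge1/11$, and with it a statement about batch learning.

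**Corollary 1.** Suppose a rule maps $n\ge1$ samples to an action in $X$, and has expected excess risk at most $\varepsilon_n$ under every finitely supported distribution on $\mathcal F$. Then $G_{2n}(p)/2n\le11\varepsilon_n$ for every $p$.

Read backwards, this is a minimax lower bound for any proper learning problem. To apply it one only needs the bias of the training error under one distribution.

## 4 Equivalence with Random Order

A *random-order opponent* chooses any list $h_1,\ldots,h_N\in\mathcal F$ and plays $f_t=h_{\tau(t)}$ for a uniformly random permutation $\tau$. The learner knows $N$ and sees each cost after paying it. Every exchangeable sequence of costs is a mixture of such opponents, and this includes i.i.d. sequences. So the minimax expected regret in random order is at least the minimax pseudo-regret. We now prove the reverse inequality.

---

**Algorithm 1:** Random Order from i.i.d.

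**Data:** Horizon $N$. An algorithm $\mathcal A$.

1. Draw labels $\ell_1,\ldots,\ell_N$ independently and uniformly from $\{1,\ldots,N\}$.
2. Number the distinct labels in order of first appearance. Let $i_t\le t$ be the number given to $\ell_t$.
3. On each turn $t\le\lceil N/2\rceil$, play the action $\mathcal A$ would take after seeing $f_{i_1},\ldots,f_{i_{t-1}}$.
4. Forget all costs seen so far, restart $\mathcal A$, and treat the remaining turns in the same way.

---

**Theorem 2.** Suppose $\mathcal A$ has $\mathbb P_p[R_N]\le B$ for all i.i.d. opponents $p$. Then Algorithm 1 has expected regret at most $20B$ against every random-order opponent.

The resampled costs are i.i.d., so $\mathcal A$ does well on the list as a whole. The danger is that it does well only on the entries it has seen, which will not occur again. Theorem 1 limits how much it can gain in this way.

Let $p=\frac1N\sum_i\delta_{h_i}$ and $F=\frac1N\sum_ih_i$. The sequence $\tau(i_1),\tau(i_2),\ldots$ has the same pattern of repeats as the labels. Its distinct values are drawn uniformly without replacement, independently of that pattern. Hence its terms are independent and uniform, and $f_{i_1},f_{i_2},\ldots$ are i.i.d. with law $p$.

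**Lemma 4.** For $0\le j\le N$ we have $jv(p)-\mathbb E\inf_x\sum_{t=1}^jf_t(x)\le8B$.

*Proof.* The case $j=0$ is trivial. Otherwise we use a form of Hoeffding's comparison [10]. Condition on the labels and on the unordered set $\{\tau(1),\ldots,\tau(j)\}$. For $t\le j$ the index $\tau(i_t)$ is uniform on this set. So the conditional mean of $\sum_{t\le j}f_{i_t}$ is $\sum_{t\le j}f_t$. By Jensen's inequality

$$\mathbb E\inf_x\sum_{t\le j}f_{i_t}(x)\le\mathbb E\inf_x\sum_{t\le j}f_t(x).$$

The quantity in the lemma is therefore at most $G_j(p)$. The pseudo-regret of $\mathcal A$ over its first $j$ turns is at most $B$ against every opponent. Theorem 1 with horizon $j$ gives $G_j(p)\le8B$. $\square$

*Proof of Theorem 2.* The regret equals $\sum_t(f_t(x_t)-v(p))$. Fix $t\le\lceil N/2\rceil$ and let $J$ be the number of distinct labels among $\ell_1,\ldots,\ell_{t-1}$. Then $J<t$ and $N-J\ge N/2$.

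Condition on the labels, the seed and $\tau(1),\ldots,\tau(J)$. These determine $x_t$, and leave $\tau(t)$ uniform on the other $N-J$ indices. So the conditional mean of $f_t(x_t)-v(p)$ is

$$\frac{N}{N-J}\big(F(x_t)-v(p)\big)+\frac1{N-J}\Big(Jv(p)-\sum_{r=1}^Jf_r(x_t)\Big).$$

Bound the last sum below by its infimum over $X$. Since $J$ is independent of $\tau$, we can apply Lemma 4 for each value of $J$ to get

$$\mathbb E\big[f_t(x_t)-v(p)\big]\le2\,\mathbb E\big[F(x_t)-v(p)\big]+\frac{16B}N .$$

The terms $\mathbb E[F(x_t)-v(p)]$ sum to the pseudo-regret of $\mathcal A$ against $p$, which is at most $B$. The second half of a random permutation has the same law as an initial segment of the same length, so the same bounds hold there. The total is at most $2B+2B+16B$. $\square$

## 5 Bound for a Single Opponent

Under Assumption 2 the perturbed opponent of Theorem 1 need not inherit the growth condition. So we bound the gap by a different method. Define

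$$W_N=\sum_{n=1}^Nf_n(x^*)-\inf_{x\in X}\sum_{n=1}^Nf_n(x)\ \ge0 .$$

For every algorithm, $W_N$ is the regret minus the regret against $x^*$. Its mean is $G_N$.

**Theorem 3.** Suppose Assumption 2 holds with $\kappa=2$. Then $G_N\le R^2/\mu$ for all $N$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$W_N\le\frac{R^2}\mu\Big(1+\sqrt{\tfrac12\log(1/\delta)}\Big)^2 .$$

For general $\kappa\ge2$ we have

$$G_N\le\Big(\frac{R^\kappa}\mu\Big)^{\frac1{\kappa-1}}N^{\frac{\kappa-2}{2\kappa-2}}.$$

With probability at least $1-\delta$, the variable $W_N$ obeys this last bound with $R$ replaced by $R(1+\sqrt{2\log(1/\delta)})$.

To see why the gap is bounded, let $u$ be the best action in hindsight. By symmetry $u$ beats $x^*$ by the same expected margin $\gamma=G_N/N$ on every turn. By convexity its conditional mean $M_n$, given the first $n$ costs, does at least as well on turn $n$. But $M_{n-1}$ is independent of $f_n$, and on average it loses to $x^*$. So the martingale has to move on every turn, and the farther it is from $x^*$ the faster it has to move. For $\kappa=2$ its mean squared distance $y$ from $x^*$ obeys a discrete form of $y'\ge(\gamma+\mu y)^2/R^2$. Solutions blow up by time $R^2/(\mu\gamma)$, and this time must be at least $N$.

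For the tail bound we run the same argument after conditioning on a rare event, as in Marton's transportation method [13].

**Lemma 5.** Let $A$ be an event of positive probability that is invariant under permuting $f_1,\ldots,f_N$. Put $H=\log(1/\Pr(A))$. If $0<\gamma<\mathbb E[W_N\mid A]/N$ then

$$\frac{\sqrt N}R\le\Big(\int_0^\infty\frac{2r\,dr}{(\gamma+\mu r^\kappa)^2}\Big)^{1/2}+\sqrt{2H}\,\max_{r\ge0}\frac r{\gamma+\mu r^\kappa}.$$

*Proof.* Translate so that $x^*=0$, and replace $f_n$ by $f_n-f_n(0)$. The noise $e_n=f_n-F$ then satisfies $|e_n(x)|\le R\|x\|$. Write $\mathbb E_A$ for expectation conditional on $A$.

Fix a dense sequence in $X$ and a small $\varepsilon>0$. Let $u$ be the first point of the sequence with $\sum_nf_n(u)\le-W_N+\varepsilon$. This is a symmetric function of the costs, and the costs remain exchangeable given $A$. So $\mathbb E_Af_n(u)$ does not depend on $n$. For small enough $\varepsilon$ it is at most $-\gamma$.

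Define $M_n=\mathbb E_A[u\mid f_1,\ldots,f_n]\in X$ and $r_n^2=\mathbb E_A\|M_n\|^2$. Martingale increments are orthogonal, so

$$\mathbb E_A\|M_n-M_{n-1}\|^2=r_n^2-r_{n-1}^2 .$$

Since $f_n$ is convex and is among the conditioning variables, Jensen's inequality gives $\mathbb E_Af_n(M_n)\le-\gamma$. The growth condition and $\kappa\ge2$ give $\mathbb E_AF(M_n)\ge\mu r_n^\kappa$. Since $e_n$ is $R$-Lipschitz we obtain

$$\gamma+\mu r_n^\kappa\le-\mathbb E_A\,e_n(M_n)\le R\sqrt{r_n^2-r_{n-1}^2}-\mathbb E_A\,e_n(M_{n-1}).\tag{3}$$

Let $\nu_n$ be the law of the $n$th cost given $A$ and the earlier costs. Put $H_n=\mathbb E_A\,\mathrm{KL}(\nu_n\|p)$. The chain rule for relative entropy gives $\sum_nH_n\le H$. For fixed $x$ the variable $e_n(x)$ has mean zero under $p$ and is bounded by $R\|x\|$. By Pinsker's inequality its mean under $\nu_n$ is at most $R\|x\|\sqrt{2\,\mathrm{KL}(\nu_n\|p)}$ in absolute value. Take $x=M_{n-1}$ and apply Cauchy–Schwarz to get

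$$|\mathbb E_A\,e_n(M_{n-1})|\le Rr_{n-1}\sqrt{2H_n}\le Rr_n\sqrt{2H_n}.$$

Substitute this into (3) and divide:

$$\frac1R\le\frac{\sqrt{r_n^2-r_{n-1}^2}}{\gamma+\mu r_n^\kappa}+\sqrt{2H_n}\,\frac{r_n}{\gamma+\mu r_n^\kappa}.$$

The square of the first term on the right is at most $\int_{r_{n-1}}^{r_n}2r(\gamma+\mu r^\kappa)^{-2}dr$. Taking Euclidean norms over $n=1,\ldots,N$ and using the triangle inequality proves the lemma. $\square$

*Proof of Theorem 3.* If $R=0$ then $W_N=0$, so assume $R>0$. In Lemma 5 substitute $r=(\gamma/\mu)^{1/\kappa}s$. We have

$$\int_0^\infty\frac{2s\,ds}{(1+s^\kappa)^2}=\Gamma\Big(1+\frac2\kappa\Big)\Gamma\Big(2-\frac2\kappa\Big)\le1,$$

because $\Gamma\le1$ on $[1,2]$. Put $\beta=\max_{s\ge0}s/(1+s^\kappa)$. Then $\beta\le1$ always, and $\beta=1/2$ when $\kappa=2$. The lemma becomes

$$\sqrt N\le R\mu^{-1/\kappa}\gamma^{1/\kappa-1}\big(1+\beta\sqrt{2H}\big).$$

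Solve for $\gamma$ and let it increase to $\mathbb E[W_N\mid A]/N$. This gives

$$\mathbb E[W_N\mid A]\le\Big(\frac{R^\kappa(1+\beta\sqrt{2H})^\kappa}\mu\Big)^{\frac1{\kappa-1}}N^{\frac{\kappa-2}{2\kappa-2}},\tag{4}$$

which also holds trivially if the left side is zero. When $A$ is the whole space, $H=0$ and we get the bounds on $G_N$.

Now let $t$ be the right side of (4) with $H=\log(1/\delta)$. If the event $A=\{W_N>t\}$ had probability above $\delta$, then (4) would give $\mathbb E[W_N\mid A]\le t$. This is impossible, and the tail bounds follow. $\square$

Recall that $X$ is *$m$-strongly convex* if it contains the ball of radius $\frac m2\alpha(1-\alpha)\|x-y\|^2$ about $\alpha x+(1-\alpha)y$ whenever $x,y\in X$ and $\alpha\in[0,1]$.

**Corollary 2.** Let $X\subset\mathbb R^d$ be compact and $m$-strongly convex. Let the costs be convex and i.i.d. with $R$-Lipschitz noise. If $F$ has gradient $a\ne0$ at its minimiser $x^*$, then $G_N\le2R^2/(m\|a\|)$.

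*Proof.* The point $x^*$ minimises $a\cdot x$ on $X$. Compare it with the point of the ball about $\alpha x+(1-\alpha)x^*$ that lies farthest in direction $-a$. Dividing by $\alpha$ and letting $\alpha\to0$ gives $a\cdot(x-x^*)\ge\frac m2\|a\|\|x-x^*\|^2$. Since $F$ is convex, Assumption 2 holds with $\kappa=2$ and $\mu=m\|a\|/2$. $\square$

This extends Theorem 2 of [2] from linear to convex costs. It also shows that the logarithmic pseudo-regret bound of Tsuchiya and Ito [21] for these domains holds for expected regret, with no dependence on dimension added.

Theorem 3 has a consequence for stochastic programming as well. For every $\kappa$ it gives $\mathbb EW_N=o(\sqrt N)$. So under Assumption 2 the sample optimal value obeys the same central limit theorem as $\frac1N\sum_nf_n(x^*)$, even in infinite dimension.

## 6 Examples

Here we show that the constants in Theorem 3 are optimal and that the main hypotheses are needed.

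**Linear Noise.** Suppose $\kappa=2$ and $f_n(x)-F(x)=\xi_n\cdot x$ with $\|\xi_n\|\le R$. Maximising over $\|x-x^*\|$ gives $W_N\le\|\sum_n\xi_n\|^2/(4\mu N)$. Hence $G_N\le R^2/(4\mu)$.

Equality holds for $f_n(x)=\mu x^2\pm Rx$ with uniform signs on a large interval centred at zero. In that example $W_N$ converges in law to $R^2Z^2/(4\mu)$ for $Z$ standard normal. So the coefficient $R^2/(2\mu)$ of $\log(1/\delta)$ in Theorem 3 is optimal. Replacing $x^2$ by $|x|^\kappa$ shows the power of $N$ is optimal for every $\kappa$.

**Nonlinear Noise.** The expectation bound in Theorem 3 is four times the bound for linear noise. This factor is real.

**Theorem 4.** For every $\varepsilon>0$ and all large enough $N$, there is a finite-dimensional instance of Assumption 2 with $\kappa=2$ and $G_N\ge(1-\varepsilon)R^2/\mu$.

*Proof.* Fix $\theta\in(0,1)$ and an integer $K\ge2$ with $\eta=K^2\theta^{2K-2}<1$. Put $d=N^3$ and $b=\theta/\sqrt N$. Index the coordinates by multi-indices $\alpha\in\{0,1,\ldots\}^d$ with $|\alpha|\le K$. For $s\in\mathbb R^d$ define

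$$U(s)_\alpha=\sqrt{|\alpha|!/\alpha!}\;s^\alpha .$$

The multinomial theorem gives $\sum_{|\alpha|=i}U(s)_\alpha U(s')_\alpha=(s\cdot s')^i$. Let $X$ be the convex hull of $\{U(s):\|s\|\le\theta\}$ and let $x^*=U(0)$.

Write $\mathbf e_j$ for the $j$th basis vector of $\mathbb R^d$. Define linear maps by

$$(\Lambda x)_\alpha=\sqrt{|\alpha|+1}\,x_\alpha,\qquad(A_jx)_\alpha=x_{\alpha+\mathbf e_j},$$

where $(A_jx)_\alpha=0$ if $|\alpha|=K$. The opponent draws a uniform index $j\le d$ and an independent uniform sign $\sigma$, and plays the convex cost

$$f(x)=\|b\Lambda x-\sigma A_jx\|.$$

Every such cost has $f(x^*)=b$.

*Noise.* We have $\|\Lambda\|=\sqrt{K+1}$ and $\|A_j\|\le1$. Also $\sum_j\|A_jy\|^2\le K\|y\|^2$, since each $\alpha$ has at most $K$ nonzero entries. So $f$ has Lipschitz constant at most $b\sqrt{K+1}+1$, and $F$ has Lipschitz constant at most $b\sqrt{K+1}+\sqrt{K/d}$. We may take $R=1+2b\sqrt{K+1}+\sqrt{K/d}$.

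*Growth.* Each $x\in X$ equals $\mathbb EU(s)$ for some random $s$ with $\|s\|\le\theta$. Let $t=s\cdot s'$ for an independent copy $s'$, so $|t|\le\theta^2$. Then $\sum_{|\alpha|=i}x_\alpha^2=\mathbb Et^i$. For $r=\|x-x^*\|$ this gives $r^2=\sum_{i=1}^K\mathbb Et^i\ge\mathbb Et^2$.

Expanding the square shows $(\sum_{i=0}^Kt^i)^2\le\sum_{i=0}^K(i+1)t^i+\eta t^2$. Take expectations and use Jensen's inequality to get

$$\|\Lambda x\|^2\ge(1+r^2)^2-\eta r^2\ge\big(1+(1-\eta)r^2\big)^2 .$$

Averaging over $\sigma$ gives $F(x)\ge b\|\Lambda x\|$. So Assumption 2 holds with $\mu=b(1-\eta)$.

*Gap.* With probability at least $1-1/N$ the opponent's indices $j_1,\ldots,j_N$ are distinct. On this event put $s=b\sum_n\sigma_n\mathbf e_{j_n}$, which has norm $\theta$. For $j=j_n$ and $|\alpha|<K$ we have

$$\sigma_n\big(A_jU(s)\big)_\alpha=\frac{b\,(\Lambda U(s))_\alpha}{\sqrt{\alpha_j+1}}.$$

So only coordinates with $|\alpha|=K$ or $\alpha_j\ge1$ contribute to $f_n(U(s))^2$, and each contributes at most $b^2(K+1)U(s)_\alpha^2$. The sum of $U(s)_\alpha^2$ over $|\alpha|=K$ is $\theta^{2K}$. The sum over $|\alpha|=i$ with $\alpha_j\ge1$ is $\theta^{2i}-(\theta^2-b^2)^i\le ib^2$. Hence on this event

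$$W_N\ge Nb\Big(1-\sqrt{(K+1)(\theta^{2K}+K^2b^2)}\Big).$$

Since $W_N\ge0$ always and $Nb^2=\theta^2$, we conclude

$$\liminf_{N\to\infty}\frac{\mu G_N}{R^2}\ge\theta^2(1-\eta)\big(1-\sqrt{K+1}\,\theta^K\big).$$

Choosing $\theta$ close to $1$ and then $K$ large makes the right side exceed $1-\varepsilon$. $\square$

**Nonconvex Costs.** In Theorem 3 it is not enough for the mean to be convex. On the unit ball of $\mathbb R^d$ take

$$f(x)=\tfrac18\|x\|^2+\sum_{j=1}^d\sigma_j\max\{x_j-\tfrac34,0\}$$

with independent uniform signs $\sigma_j$. At most one term of the sum is nonzero at any point, so $R=1$ and $\mu=1/8$. As $d\to\infty$, with probability tending to one some coordinate $j$ has negative sign on all $N$ turns. The action $\mathbf e_j$ then shows $W_N\ge N/8$.

**Improper Learners.** In Theorem 1 it matters that the learner and the comparator share a domain. Let the opponent draw an integer $z$ with probability $p_z$. An action $(T,c)$, with $T$ a finite nonempty set, costs $-c$ if $z\in T$ and zero otherwise. Restrict comparators to $c=|T|^{-1/2}$, but let the learner play $c=1$ with $T$ the set of values seen so far.

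On turn $n+1$ the learner's expected excess cost over the comparator $(T,c)$ is at most $\sum_{z\in T}p_z(c-1+e^{-np_z})$. If $|T|=1$ this is at most $1/n$. Otherwise a term can be positive only when $np_z<-\log(1-c)\le2c$, so the sum is at most $2c^2|T|/n=2/n$. Thus the pseudo-regret is $O(\log N)$ for every $p$. However the best comparator in hindsight always has total cost at most $-\sqrt N$. When $p$ is uniform on a growing set, the learner's expected total cost tends to zero. So its worst-case expected regret is at least $\sqrt N$.

## 7 Conclusion

For every domain and class of costs, the minimax pseudo-regret, the minimax expected regret and the minimax regret in random order agree up to absolute constants. The first equivalence holds algorithm by algorithm and under any form of feedback. For convex costs whose mean has quadratic growth, expected regret exceeds pseudo-regret by at most $R^2/\mu$ in every dimension, and this constant is optimal. We do not know the best constants in Theorems 1 and 2, or whether Theorem 2 holds with bandit feedback.
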